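\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Sg}{\mathcal{S}^{\mathrm{g}}}
\newcommand{\ab}{\overline{\alpha}}

\title{\bf Greedy sensor placement under the mean square error criterion:\\
A two-sided curvature inequality and asymptotically exact guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper examines how much of the optimal reduction of the smoothing mean
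square error (MSE) is attained when sensors are chosen greedily.
Kohara, Okano, Hirata, and Nakamura bounded the submodularity ratio of the
reduction by $1/\kappa$ and its curvature by $1-1/\kappa^2$, where $\kappa$ is a
condition number of the information matrices.
We strengthen both bounds.
The curvature bound is replaced by a sharp two-sided inequality, in which two
sets of sensors share a single factor $1/\kappa^2$.
The worst-case submodularity ratio is shown to equal
$(1+2\sqrt\kappa)^3/\{\sqrt\kappa(2+\sqrt\kappa)^3\}$.
For every $\kappa>1$, the resulting guarantee exceeds what the standard formula
gives even with the best possible bounds on the two quantities.
We then determine the worst-case approximation ratio of the greedy algorithm itself
at both ends of the range. It is $1-c_*(\kappa-1)+O((\kappa-1)^2)$ as
$\kappa\to1$, where $c_*=0.5512\ldots$ is an explicit algebraic number, and
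$8/\sqrt\kappa+O(1/\kappa)$ as $\kappa\to\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}
A large dynamical system usually offers more measurement points than one can afford
to equip. The designer must then choose a limited number of them so that the
estimation error is small. Problems of this kind are NP-hard in general
\cite{Zhang2017}, and a common remedy is to add sensors greedily.
For a nondecreasing submodular objective, this attains the fraction $1-\e^{-1}$ of
the optimum \cite{Nemhauser1978}, and more if the curvature is small
\cite{Conforti1984}.

The reduction of the mean square error (MSE) is not submodular.
Its analysis has therefore relied on approximate submodularity \cite{Chamon2021},
or on the submodularity ratio \cite{Das2011} together with the curvature
\cite{Bian2017,Summers2019}.
The work closest to ours is that of Kohara \emph{et al.}\ \cite{Kohara2020}.
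They bound the last two quantities for the smoothing problem by one computable
condition number $\kappa$, which is close to $1$ when the prior is nearly isotropic
and the measurements are noisy.
Their guarantee behaves as $1-2(\kappa-1)$ near $\kappa=1$ and as $1/\kappa$ for
large $\kappa$.

Other results use additional structure.
For sensors that take one scalar measurement each, there are bounds in terms of the
strongest single sensor, both for the reduction of the MSE \cite{Harshaw2019} and
for the MSE itself \cite{Mussmann2026}.
For coordinate measurements and a diagonally dominant prior precision, a sharp
submodularity ratio is given in \cite{Jain2026}.
For general set functions, the limits of curvature-based analysis are studied in
\cite{Sviridenko2017,Neagu2026}.
To our knowledge, none of these results determines the worst-case performance of
the greedy algorithm in terms of $\kappa$, even to first order.

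In this paper, we keep the setting and the parameter of \cite{Kohara2020}.
The curvature bound of that paper cannot be lowered. It is approached, however,
only when a weak sensor is masked by a much stronger one, and two sets of sensors
cannot both mask each other to that extent.
We express this fact by a sharp inequality, and we also find the exact worst-case
submodularity ratio. These results give a better guarantee for every $\kappa$.
We then show that the true worst-case ratio behaves as
$1-0.5512\ldots(\kappa-1)$ near $\kappa=1$ and as $8/\sqrt\kappa$ for large
$\kappa$. The former is better than what any efficient algorithm can guarantee for
general submodular functions with the same bound on the curvature.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:greedy} recalls
the known guarantees.
The main results are stated and proved in Section~\ref{sec:main}.
Section~\ref{sec:eval} compares them with earlier bounds, and
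Section~\ref{sec:conclusion} concludes the paper.

\paragraph{Notation.}
We write $\preceq$ for the positive semidefinite order, $M_{jj}$ for the $j$th
diagonal element of a matrix $M$, and $\otimes$ for the Kronecker product.
For a real number $x$, let $x_+:=\max\{x,0\}$. For $x\ge0$, let
$\varphi(x):=x/(1+x)$.

\section{Sensor placement problem}\label{sec:problem}
Consider the system
\begin{equation}\label{eq:sys}
 x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k=0,1,\dots,\ell-1,
\end{equation}
with $x_k\in\mathbb{R}^n$ and $y_k\in\mathbb{R}^p$.
The vectors $x_0$, $w_k$, $v_k$ are independent and Gaussian with covariances
$X_0\succ0$, $W\succ0$, and $V=\diag(\sigma_1^2,\dots,\sigma_p^2)\succ0$.
Sensor $i\in\cI:=\{1,\dots,p\}$ records the $i$th output over the whole period.
At most $s\le p$ sensors may be installed.

\subsection{The objective function and the condition number}
Let $\Phi$ be the block lower triangular matrix whose $(k,j)$ block is $A^{k-j}$
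for $0\le j\le k<\ell$, and let $C_i$ be the $i$th row of $C$. Put
\[
 L:=\diag(X_0,W,\dots,W)^{-1},\qquad
 U_i:=\sigma_i^{-2}\Phi^\top(I_\ell\otimes C_i^\top C_i)\Phi\succeq0,\qquad
 U_\cS:=\sum_{i\in\cS}U_i .
\]
As in \cite{Chamon2021,Kohara2020}, the cost of a selection $\cS$ is
$J(\cS):=\tr[(L+U_\cS)^{-1}]$. This is the smoothing MSE of the vector
$(x_0,w_0,\dots,w_{\ell-2})$, which determines the trajectory. The problem is
\begin{equation}\label{eq:prob}
 \text{maximize}\quad f(\cS):=J(\emptyset)-J(\cS)\qquad
 \text{subject to}\quad \cS\subseteq\cI,\ |\cS|\le s .
\end{equation}
The function $f$ is nondecreasing and $f(\emptyset)=0$. We exclude the trivial case
$f\equiv0$.

For $\kappa>1$, we say that the system is \emph{of class $\kappa$} if
$\lambda_{\max}(L+U_\cI)/\lambda_{\min}(L)\le\kappa$.
A common scaling of $L$ and all $U_i$ only scales $f$. In the proofs we therefore
assume
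\begin{equation}\label{eq:norm}
 I\preceq L\preceq L+U_\cI\preceq\kappa I .
\end{equation}
Our lower bounds use nothing but \eqref{eq:norm} and $U_i\succeq0$.
Hence they also cover vector-valued sensors. They cover the MSE of
$(x_0,\dots,x_{\ell-1})$ as well, once $L$ and $U_i$ are replaced by
$\Phi^{-\top}L\Phi^{-1}$ and $\Phi^{-\top}U_i\Phi^{-1}$ in the definitions of $f$
and $\kappa$.

\section{Greedy algorithm and known guarantees}\label{sec:greedy}
Write $\rho_\Omega(\cS):=f(\cS\cup\Omega)-f(\cS)$ and $\rho_j:=\rho_{\{j\}}$.
The greedy algorithm starts from $\cS_0=\emptyset$.
For $t=1,\dots,s$, it takes a sensor $\omega_t\notin\cS_{t-1}$ maximizing
$\rho_\omega(\cS_{t-1})$, with ties broken arbitrarily, and sets
$\cS_t=\cS_{t-1}\cup\{\omega_t\}$. Its output is $\Sg:=\cS_s$.
We denote by $\cS^*$ an optimal solution of \eqref{eq:prob} with $|\cS^*|=s$.

\begin{definition}[\cite{Das2011,Bian2017}]
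The \emph{submodularity ratio} of $f$ is the largest $\gamma$ such that
$\sum_{j\in\Omega}\rho_j(\cS)\ge\gamma\rho_\Omega(\cS)$ for all disjoint
$\cS,\Omega$.
The \emph{curvature} of $f$ is the smallest $\alpha$ such that
$\rho_j(\cS\cup\Omega)\ge(1-\alpha)\rho_j(\cS)$ whenever $j\notin\cS\cup\Omega$.
\end{definition}

Both quantities lie in $[0,1]$. They enter the following general guarantee.

\begin{proposition}[\cite{Bian2017}]\label{prop:bian}
For a nondecreasing set function with $f(\emptyset)=0$, it holds that
$f(\Sg)\ge\alpha^{-1}(1-\e^{-\alpha\gamma})f(\cS^*)$, where the coefficient is
read as $\gamma$ if $\alpha=0$.
\end{proposition}

The result that we improve is the main theorem of \cite{Kohara2020}.

\begin{proposition}[\cite{Kohara2020}]\label{prop:kohara}
For a system of class $\kappa$, it holds that $\gamma\ge1/\kappa$ and
$\alpha\le\ab:=1-1/\kappa^2$. Consequently,
$f(\Sg)\ge\ab^{-1}(1-\e^{-\ab/\kappa})f(\cS^*)$.
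\end{proposition}

\section{Worst-case analysis of greedy solutions}\label{sec:main}
Throughout this section, let
\[
 r:=\sqrt\kappa,\qquad
 \Gamma:=\frac{(2r+1)^3}{r(r+2)^3}=1-\frac{(r-1)^3(r+1)}{r(r+2)^3}.
\]
Our first theorem strengthens both halves of Proposition~\ref{prop:kohara}.

\begin{theorem}\label{th:main}
For every system of class $\kappa$, the following statements hold.
\begin{enumerate}
\item[(i)] For all pairwise disjoint $\cB,\cS,\Omega\subseteq\cI$,
\begin{equation}\label{eq:twosided}
 \rho_\cS(\cB\cup\Omega)\,\rho_\Omega(\cB\cup\cS)
 \ge\kappa^{-2}\rho_\cS(\cB)\,\rho_\Omega(\cB).
\end{equation}
\item[(ii)] The submodularity ratio satisfies $\gamma\ge\Gamma$.
\end{enumerate}
For each $\kappa>1$, neither $\kappa^{-2}$ in (i) nor $\Gamma$ in (ii) can be
replaced by a larger constant.
\end{theorem}

Proposition~\ref{prop:kohara} yields \eqref{eq:twosided} only with $\kappa^{-4}$.
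Conversely, \eqref{eq:twosided} implies $\alpha\le\ab$.
Indeed, the differences $\rho_\cS(\cB)-\rho_\cS(\cB\cup\Omega)$ and
$\rho_\Omega(\cB)-\rho_\Omega(\cB\cup\cS)$ are equal. If they are positive, then
\eqref{eq:twosided} gives $\rho_\cS(\cB\cup\Omega)\ge\kappa^{-2}\rho_\cS(\cB)$.

The two-sided inequality allows us to replace $\ab$ in the guarantee by a smaller
number $\theta$, at a price that is of second order in $\ab-\theta$.

\begin{corollary}\label{cor:main}
For every system of class $\kappa$ and every $\theta$ with
$(\kappa-1)^2/(\kappa^2+1)\le\theta\le\ab$,
\begin{equation}\label{eq:cor}
 f(\Sg)\ge\Bigl(\sqrt{\theta\ab}+\sqrt{(1-\theta)(1-\ab)}\Bigr)^2\,
 \frac{1-\e^{-\theta\gamma}}{\theta}\,f(\cS^*).
\end{equation}
In particular, $f(\Sg)\ge R(\kappa)f(\cS^*)$, where $R(\kappa)$ is the maximum over
these $\theta$ of the coefficient in \eqref{eq:cor} with $\gamma$ replaced by
$\Gamma$.
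\end{corollary}

At $\theta=\ab$, the first factor in \eqref{eq:cor} equals $1$ and has zero
derivative, while the second has negative derivative.
Thus $R(\kappa)>\ab^{-1}(1-\e^{-\ab\Gamma})$ for every $\kappa>1$. The same strict
gain is obtained if any other positive lower bound on $\gamma$ is used.

To measure the remaining conservatism, let $R^*(\kappa)$ be the infimum of
$f(\Sg)/f(\cS^*)$ over all systems \eqref{eq:sys} of class $\kappa$, including all
dimensions, periods, and budgets.
Let $q=0.33987\ldots$ be the root of $q^3-6q+2=0$ in $(0,1)$, and put
\[
 c_*:=q^2+(1-q)^2=0.5512\ldots .
\]

\begin{theorem}\label{th:exact}
The worst-case approximation ratio satisfies
\begin{align}
 R^*(\kappa)&=1-c_*(\kappa-1)+O\bigl((\kappa-1)^2\bigr) &&(\kappa\to1),
 \label{eq:low}\\
 R^*(\kappa)&=8/\sqrt\kappa+O(1/\kappa) &&(\kappa\to\infty).\label{eq:high}
\end{align}
Moreover, let $\hat\theta\in(0,1)$ solve
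$(1-\hat\theta)\e^{-\hat\theta}=\kappa^{-2}$. Then, for every $\kappa>1$,
\begin{equation}\label{eq:sandwich}
 R(\kappa)\le R^*(\kappa)\le
 \min\bigl\{\Gamma,\ (1-\e^{-\hat\theta})/\hat\theta\bigr\}.
\end{equation}
\end{theorem}

The examples behind \eqref{eq:low} have $X_0=W=I$ and a nilpotent $A$, so the
constant $c_*$ remains exact for stable systems with an isotropic prior.
As in \cite{Kohara2020}, all these ratios refer to the reduction $f$ and not to the
cost $J$.

\subsection{Auxiliary lemmas}
The proofs use three lemmas. The last assertion of the first one rests on a known
Kantorovich-type inequality for matrix squares \cite{Fujii1997,Furuta1998}, whose
short proof we repeat.

\begin{lemma}\label{lem:gain}
Assume \eqref{eq:norm}. For disjoint $\cS$ and $\Omega$,
\begin{equation}\label{eq:integral}
 \rho_\Omega(\cS)=\int_0^1\tr\bigl[U_\Omega(L+U_\cS+\tau U_\Omega)^{-2}\bigr]d\tau,
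 \qquad \kappa^{-2}\tr U_\Omega\le\rho_\Omega(\cS)\le\tr U_\Omega .
\end{equation}
Furthermore, if $\cS\subseteq\cS'$ and $j\notin\cS'$, then
$\rho_j(\cS)\ge\beta\rho_j(\cS')$ with $\beta:=4\kappa/(\kappa+1)^2$.
\end{lemma}
\begin{proof}
The identity follows by differentiating in $\tau$, and the bounds follow from
\eqref{eq:norm}.
If $\kappa^{-1}I\preceq Q\preceq P\preceq I$, then
\[
 Q^2\preceq(1+\kappa^{-1})Q-\kappa^{-1}I\preceq(1+\kappa^{-1})P-\kappa^{-1}I
 \preceq P^2/\beta .
\]
The first step is $(I-Q)(Q-\kappa^{-1}I)\succeq0$, and the last is
$\{(\kappa+1)P-2I\}^2\succeq0$.
Apply this to $P=(L+U_\cS+\tau U_j)^{-1}$ and $Q=(L+U_{\cS'}+\tau U_j)^{-1}$.
\end{proof}

\begin{lemma}\label{lem:scalar}
For all $c\ge1$ and $v\ge0$,
\[
 \Gamma\Bigl\{c-1+\frac{(r+1)^2v}{v+(c+r)^2}\Bigr\}\le c-1+\frac vc .
\]
\end{lemma}
\begin{proof}
Put $K:=\sqrt\Gamma(r+1)$, $z:=v+(c+r)^2$, and $\Delta:=K-(c+r)/\sqrt c$.
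We must show $K^2v/z-v/c\le(1-\Gamma)(c-1)$.
If $\Delta\le0$, the left-hand side is nonpositive. Let $\Delta>0$.
By the inequality of arithmetic and geometric means,
\[
 \frac{K^2v}{z}-\frac vc=K^2+\frac{(c+r)^2}{c}-\frac{K^2(c+r)^2}{z}-\frac zc
 \le\Delta^2 .
\]
Let $c_0:=r(r+2)/(2r+1)$, so that $\Gamma=r^2/c_0^3$, and write $c=c_0\tau^2$ with
$\tau>0$. With $\chi(\tau):=(2r+1)\tau^2-2(r^2+r+1)\tau+r(r+2)$, expansion gives
\begin{align*}
 \frac{(r+2)c}{r}\bigl\{\Delta^2-(1-\Gamma)(c-1)\bigr\}&=(\tau-1)^2\chi(\tau),\\
 \chi(\tau)+(r+2)\sqrt c\,\Delta
 &=(r-1)\tau\Bigl(1-\frac{r^2+r+1}{2r+1}\,\tau\Bigr).
\end{align*}
Since $(r^2+r+1)^2-r(r+2)(2r+1)=(r^2-1)^2$, we have
$\tau^2\ge1/c_0\ge(2r+1)^2/(r^2+r+1)^2$.
The second identity then shows $\chi(\tau)\le0$, and the first completes the proof.
\end{proof}

The third lemma shows that, over a long period, the sensors can have arbitrary
frequency profiles.

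\begin{lemma}\label{lem:realize}
Let $\nu_1,\dots,\nu_p$ be nonnegative step functions on $[0,\pi]$ with
$\sum_i\nu_i\le\kappa-1$, and let
\[
 F(\cS):=\frac1\pi\int_0^\pi\varphi\Bigl(\sum_{i\in\cS}\nu_i(\zeta)\Bigr)d\zeta .
\]
For every $\eta>0$, there is a system of class $\kappa$ with $X_0=W=I$, $V=I$, and
nilpotent $A$ such that $|f(\cS)/\ell-F(\cS)|<\eta$ for all $\cS\subseteq\cI$.
\end{lemma}
\begin{proof}
Extend $\nu_i$ to an even $2\pi$-periodic function. Let $h_i$ be $1-1/d$ times the
Fej\'er mean of degree $d$ of $\sqrt{\nu_i}$.
Jensen's inequality gives $\max_\zeta\sum_ih_i^2(\zeta)<\kappa-1$.
As $d\to\infty$, we have $h_i^2\to\nu_i$ boundedly and almost everywhere.
Fix $d$ so that replacing $\nu_i$ by $h_i^2$ changes each $F(\cS)$ by less than
$\eta/3$.

Let $h_{i,0},\dots,h_{i,2d}$ be the real Fourier coefficients of $h_i$ of orders
$-d,\dots,d$, and let $h_{i,k}=0$ for all other $k$.
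Let $T_i$ be the $\ell\times\ell$ matrix with $(k,j)$ element $h_{i,k-j}$.
It is a truncated convolution, so Parseval's identity gives
$\sum_iT_i^\top T_i\prec(\kappa-1)I$.
The matrix $\sum_{i\in\cS}T_i^\top T_i$ agrees with the Toeplitz matrix of symbol
$\sum_{i\in\cS}h_i^2$ outside its last $2d\times2d$ block.
By eigenvalue interlacing, this block changes $\tr\varphi(\cdot)$ by at most $2d$.
Szeg\H{o}'s theorem \cite{Gray2006} states that, for Toeplitz matrices with a
continuous real symbol, the mean of a continuous function over the eigenvalues tends
to its mean over the values of the symbol.
We can thus fix $\ell$ so that
$\ell^{-1}\tr\varphi(\sum_{i\in\cS}T_i^\top T_i)$ is within $2\eta/3$ of $F(\cS)$
for every $\cS$.

Finally, let $n=2d+1$, with basis vectors $e_0,\dots,e_{2d}$.
For $N>0$, set $Ae_j=Ne_{j+1}$ for $j<2d$, $Ae_{2d}=0$, and $C_ie_j=h_{i,j}N^{-j}$.
Then $C_iA^ke_j=h_{i,j+k}N^{-j}$.
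As $N\to\infty$, the matrix $U_i$ therefore tends to $T_i^\top T_i$ on the $\ell$
coordinates belonging to $e_0$, and to zero elsewhere.
Since $L=I$, we have $f(\cS)=\tr\varphi(U_\cS)$, and every sufficiently large $N$
gives the required system.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
Replacing $L$ by $L+U_\cB$ and deleting the sensors in $\cB$ preserves
\eqref{eq:norm}. In both (i) and (ii), it therefore suffices to treat increments
from the empty set. We proceed in three steps.

\emph{Step 1: the two-sided inequality.}
Take the unit vectors $\xi_1:=(1,0)^\top$ and $\xi_2:=(1/\kappa,\sqrt{\ab})^\top$.
For $a,b\ge0$, let
\[
 \Lambda(a,b):=\lambda_{\max}(a\xi_1\xi_1^\top+b\xi_2\xi_2^\top).
\]
This is the larger root $T$ of $(T-a)(T-b)=ab/\kappa^2$, and
$\max\{a,b\}\le\Lambda(a,b)\le a+b$. Substitution into this equation shows that
\begin{equation}\label{eq:saturated}
 \Lambda(\varphi(y),\varphi(x))=\varphi(x+y)\qquad
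 \text{if }x,y\ge0\text{ and }x+y=\kappa-1 .
\end{equation}
We prove that, for disjoint $\cS,\Omega$ and every unit vector $\xi\in\mathbb R^2$,
\begin{equation}\label{eq:linear}
 f(\cS\cup\Omega)\ge c_1f(\cS)+c_2f(\Omega),\qquad c_i:=(\xi^\top\xi_i)^2 .
\end{equation}
Maximizing over $\xi$ then gives $f(\cS\cup\Omega)\ge\Lambda(f(\cS),f(\Omega))$,
which implies (i).

Let $k:=c_1+c_2-1$. Since $\Lambda(1,1)=1+1/\kappa$, we have $k\le1/\kappa$.
If $k\le0$, then \eqref{eq:linear} follows from monotonicity.
Otherwise, put $k_i:=k(1-c_i)/(1-k)$ and $\mu_i:=c_i-k_i$.
Then $k_1+k_2=k$ and $0\le k_i\le k\le c_i$. Together with $(\kappa-1)k\le1-k$,
this gives
\begin{equation}\label{eq:weights}
 \mu_i\ge0,\qquad\mu_1+\mu_2=1,\qquad\mu_i+\kappa k_i\le1 .
\end{equation}
Let $Y:=U_\cS$, $X:=U_\Omega$, $M:=L+X+Y$, and
\[
 D_1:=L^{-1}-(L+Y)^{-1},\qquad D_2:=L^{-1}-(L+X)^{-1},\qquad D:=L^{-1}-M^{-1}.
\]
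As $0\preceq D_i\preceq D$, both $D_+:=D-\mu_1D_1-\mu_2D_2$ and
$D_-:=k_1D_1+k_2D_2$ are positive semidefinite. Hence, by \eqref{eq:norm},
\begin{equation}\label{eq:invariant}
 \kappa\{f(\cS\cup\Omega)-c_1f(\cS)-c_2f(\Omega)\}=\kappa\tr D_+-\kappa\tr D_-
 \ge\tr(MD_+)-\kappa\tr(LD_-).
\end{equation}
The right-hand side is invariant under a simultaneous congruence of $L,X,Y$.
We evaluate it in coordinates where $L=I$ and $M$ is diagonal.
Fix an index $j$ and put $x:=X_{jj}$, $y:=Y_{jj}$, and $m:=M_{jj}=1+x+y$.
We have $m\le\kappa$, because the relation $M\preceq\kappa L$ is also invariant.
Since $(P^{-1})_{jj}\ge1/P_{jj}$ for $P\succ0$, we have $(D_1)_{jj}\le\varphi(y)$
and $(D_2)_{jj}\le\varphi(x)$. The index $j$ therefore contributes at least
\[
 h(x,y):=x+y-(\mu_1m+\kappa k_1)\varphi(y)-(\mu_2m+\kappa k_2)\varphi(x)
\]
to the right-hand side of \eqref{eq:invariant}.

It remains to show that $h\ge0$ for $x,y\ge0$ with $x+y\le\kappa-1$.
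The polynomial $\tilde h:=(1+x)(1+y)h$ has no constant term, and its cubic part
$(1-\mu_1-\mu_2)xy(x+y)$ vanishes.
So, for fixed $x,y\ge0$ with $x+y=\kappa-1$, the function
$\tau\mapsto\tilde h(\tau x,\tau y)/\tau$ is affine.
Its limit at $\tau=0$ is $(1-\mu_1-\kappa k_1)y+(1-\mu_2-\kappa k_2)x$, which is
nonnegative by \eqref{eq:weights}.
At $\tau=1$ we have $m=\kappa$ and
$h=\kappa\{\varphi(x+y)-c_1\varphi(y)-c_2\varphi(x)\}$, which is nonnegative by
\eqref{eq:saturated}.
The affine function is thus nonnegative on $[0,1]$, and \eqref{eq:linear} follows.

\emph{Step 2: the submodularity ratio.}
As in \cite{Das2011}, we express the gains through the covariance of the
measurements. For $i\in\Omega$, factor $U_i=H_i^\top H_i$.
After multiplying $H_i$ on the left by an orthogonal matrix, we may assume that
$H_iL^{-1}H_i^\top$ is diagonal. Stack the $H_i$ into a matrix $H$, and put
\[
 P:=I+HL^{-1}H^\top,\qquad Q:=HL^{-2}H^\top .
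\]
The matrix inversion lemma gives
\begin{equation}\label{eq:woodbury}
 f(\Omega)=\tr(QP^{-1}),\qquad\sum_{i\in\Omega}f(\{i\})=\sum_jQ_{jj}/P_{jj}.
\end{equation}
From $L\succeq I$ we get $Q\preceq P-I$.
From $H^\top H\preceq\kappa I-L$ we get $(P-I)^2\preceq\kappa Q-(P-I)$, that is,
$E:=\kappa Q+P-P^2\succeq0$. With $N:=P+rI$, it follows that
\[
 0\prec Z:=E+N^2=\kappa Q+(2r+1)P+\kappa I\preceq(r+1)^2P .
\]
Consequently,
\[
 \kappa f(\Omega)=\tr(P-I)+\tr(EP^{-1})\le\tr(P-I)+(r+1)^2\tr(I-NZ^{-1}N).
\]
The Cauchy--Schwarz inequality gives $(NZ^{-1}N)_{jj}\ge N_{jj}^2/Z_{jj}$.
Put $v_j:=Z_{jj}-N_{jj}^2=\kappa Q_{jj}+P_{jj}-P_{jj}^2$. This is nonnegative
because $Z_{jj}\ge(N^2)_{jj}\ge N_{jj}^2$. By Lemma~\ref{lem:scalar},
\[
 \Gamma\kappa f(\Omega)
 \le\Gamma\sum_j\Bigl\{P_{jj}-1+\frac{(r+1)^2v_j}{v_j+(P_{jj}+r)^2}\Bigr\}
 \le\sum_j\Bigl(P_{jj}-1+\frac{v_j}{P_{jj}}\Bigr)
 =\kappa\sum_j\frac{Q_{jj}}{P_{jj}} .
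\]
Together with \eqref{eq:woodbury}, this proves (ii).

\emph{Step 3: sharpness.}
For (i), take $n=\ell=1$, $L=1$, $U_1=y>0$, and $U_2=x>0$ with $x+y=\kappa-1$.
By \eqref{eq:saturated}, equality holds in \eqref{eq:twosided} for $\cS=\{1\}$ and
$\Omega=\{2\}$.
Letting $x\to0$ also shows that the bound $\alpha\le\ab$ cannot be lowered.%
\footnote{In particular, the value $1-1/\kappa'$ listed for the curvature in
\cite[Appendix D.2]{Chen2026}, where $\kappa'\le\kappa$ is the condition number of
$L+U_\cI$, is not valid in general.}

For (ii), take $\ell=1$, $p=n$, $V=I$, $L=\diag(l_1,\dots,l_n)$, and
$C=\Theta\diag(\sqrt{z_1},\dots,\sqrt{z_n})$ with $\Theta$ orthogonal.
(A related example based on Hadamard matrices appears in \cite{Mussmann2026}.) Let
\[
 (l_j,z_j)=\Bigl(1,\ \frac{\kappa-1}{r^2+r+1}\Bigr)\quad(j\le n_1),\qquad
 (l_j,z_j)=\Bigl(\frac{\kappa(r+2)}{r^2+r+1},\ \frac{\kappa(\kappa-1)}{r^2+r+1}\Bigr)
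 \quad(j>n_1).
\]
Then $1\le l_j\le l_j+z_j\le\kappa$, so the system is of class $\kappa$.
By the Schur--Horn theorem \cite{Horn2013}, there is an orthogonal projection of
rank $n_1$ with constant diagonal.
We can thus choose $\Theta$ so that the first $n_1$ elements of each row have
squared norm $n_1/n$. Writing $\langle\cdot\rangle$ for the mean over $j$, we obtain
\[
 f(\{i\})=\frac{\langle z/l^2\rangle}{1+\langle z/l\rangle}\quad(i\in\cI),\qquad
 \frac{f(\cI)}n=\Bigl\langle\frac{z}{l(l+z)}\Bigr\rangle .
\]
Let $n_1/n\to(r^2+r+1)/\{(r+1)(2r+1)\}$. Then
$\langle z/l^2\rangle\to(\kappa-1)/\{r(r+2)\}$ and
$1+\langle z/l\rangle\to r(r+2)/(2r+1)$, and we find
\begin{equation}\label{eq:example}
 f(\{i\})\to\frac{(\kappa-1)(2r+1)}{\kappa(r+2)^2},\qquad
 \frac{f(\cI)}n\to\frac{(\kappa-1)(r+2)}{r(2r+1)^2}.
\end{equation}
The quotient of these limits is $\Gamma$. \qed

\subsection{Proof of Corollary~\ref{cor:main}}
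Call step $t$ \emph{inner} if $\omega_t\in\cS^*$ and \emph{outer} otherwise.
This distinction goes back to \cite{Conforti1984}. A similar induction, in which the
decreasing number of missing optimal elements compensates for the inner steps, is
used in \cite{Neagu2026}. Let
\[
 g_t:=\rho_{\omega_t}(\cS_{t-1}),\qquad d_t:=\rho_{\cS^*}(\cS_t),\qquad
 m_t:=|\cS^*\setminus\cS_t|\ge s-t .
\]
Put $u_t:=(s-t)/m_t$ for $t<s$ and $u_s:=0$. Then $u_0=1$ and $0\le u_t\le1$.
The greedy rule and the definition of $\gamma$ give the first relation below, and
the second is a direct computation:
\begin{equation}\label{eq:step}
 g_t\ge\frac{\gamma d_{t-1}}{m_{t-1}},\qquad
 u_{t-1}-u_t=\begin{cases}1/m_{t-1}&\text{if $t$ is outer},\\
 (1-u_t)/m_{t-1}&\text{if $t$ is inner}.\end{cases}
\end{equation}

Take $\xi=(\sqrt{1-\theta},\sqrt\theta)^\top$ in \eqref{eq:linear}. Then
$c_1=1-\theta$, and $c_2$ is the first factor in \eqref{eq:cor}.
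Let $G_t$ be the sum of the gains of the inner steps up to $t$.
Add the elements of $\cS_t\cap\cS^*$ to $\cS_t\setminus\cS^*$ in the order of their
selection. Lemma~\ref{lem:gain} then gives
$f(\cS_t\setminus\cS^*)\ge f(\cS_t)-G_t/\beta$.
Applying \eqref{eq:linear} to $\cS_t\setminus\cS^*$ and $\cS^*$, we get
\[
 d_t\ge B_t:=c_2f(\cS^*)-\theta f(\cS_t)-(c_1/\beta)G_t .
\]

Let $\Psi(u):=(1-\e^{-\theta\gamma u})/\theta$. This function is concave, and
$1-\theta\Psi=\Psi'/\gamma$.
The lower bound on $\theta$ means $c_1\le2\kappa/(\kappa^2+1)$, which is equivalent
to $2c_1/(1+c_1)\le\beta$.
For $0<x\le\theta$, comparison of power series gives
$(\e^x-1)/x\le1/(1-\theta/2)=2/(1+c_1)$.
Taking $x=\theta\gamma u$ and using $\gamma\le1$, we obtain
\begin{equation}\label{eq:inner}
 (c_1/\beta)\Psi(u)\le u\,\e^{-\theta\gamma u}=u\Psi'(u)/\gamma\qquad(0\le u\le1).
\end{equation}

We show by backward induction that $f(\Sg)-f(\cS_t)\ge\Psi(u_t)B_t$.
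This is clear for $t=s$. Assume it for $t$.
The claim for $t-1$ is trivial if $B_{t-1}\le0$, so let $B_{t-1}>0$. We have
\[
 f(\Sg)-f(\cS_{t-1})\ge g_t+\Psi(u_t)B_t=\Psi(u_t)B_{t-1}+\lambda g_t .
\]
Here $\lambda=\Psi'(u_t)/\gamma$ for an outer step. For an inner step,
$\lambda=\Psi'(u_t)/\gamma-(c_1/\beta)\Psi(u_t)$, which is at least
$(1-u_t)\Psi'(u_t)/\gamma$ by \eqref{eq:inner}.
In both cases, \eqref{eq:step} yields
$\lambda g_t\ge(u_{t-1}-u_t)\Psi'(u_t)B_{t-1}$, and the concavity of $\Psi$ completes
the induction. The case $t=0$ is \eqref{eq:cor}.
Its coefficient increases with $\gamma$, so the last assertion follows from
Theorem~\ref{th:main}(ii). \qed

\subsection{Proof of Theorem~\ref{th:exact}}
The proof has four steps. Put $\varepsilon:=\kappa-1$ and $w(u):=(\sqrt u-q)_+^2$.
Direct integration and the relation $q^3=6q-2$ give
\begin{equation}\label{eq:q}
 q^2+\int_0^1w(u)\,du=\frac{c_*}2,\qquad
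 \int_0^1(u-q\sqrt u)_+\,du=\frac{c_*}2,\qquad
 \int_0^1\Bigl(\frac{\sqrt u}q-1\Bigr)_+du=1 .
\end{equation}

\emph{Step 1: the lower bound in \eqref{eq:low}.}
We keep the notation of the previous proof. Let $X:=U_{\cS^*}$ and
$\delta_t:=g_t/\Gamma-d_{t-1}/m_{t-1}$, which is nonnegative by \eqref{eq:step} and
Theorem~\ref{th:main}(ii).
For an inner step, $d_t=d_{t-1}-g_t$, and \eqref{eq:step} gives
\[
 u_{t-1}d_{t-1}-u_td_t=(1-u_t)d_{t-1}/m_{t-1}+u_tg_t\le g_t/\Gamma .
\]
For an outer step, it gives
\[
 u_{t-1}d_{t-1}-u_td_t=g_t/\Gamma-\delta_t+u_t(d_{t-1}-d_t).
\]
For $x\in[1,\kappa]$, we have $3-2x\le x^{-2}\le3-2x+3\varepsilon^2$.
Apply this to the matrices in \eqref{eq:integral}, and use
$U_{\cS^*\setminus\cS_{t-1}}\preceq X$. For an outer step, we obtain
\[
 d_{t-1}-d_t=\rho_{\omega_t}(\cS_{t-1})-\rho_{\omega_t}(\cS_{t-1}\cup\cS^*)
 \le2\tr(U_{\omega_t}X)+3\varepsilon^2\tr U_{\omega_t}.
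\]
Now sum over $t$, using $u_0d_0=f(\cS^*)$, $u_s=0$, and
$\tr U_{\omega_t}\le\kappa^2g_t$. With $\sum'$ denoting summation over the outer
steps, we get
\begin{equation}\label{eq:telescope}
 f(\cS^*)\le(\Gamma^{-1}+3\varepsilon^2\kappa^2)f(\Sg)
 +2{\sum}'u_t\tr(U_{\omega_t}X)-{\sum}'\delta_t .
\end{equation}

To bound the middle term, we use that the outer sensors must fit into the room left
by $\cS^*$: by \eqref{eq:norm}, $\sum'U_{\omega_t}\preceq\varepsilon I-X$.
For $u\in[0,1]$ and $x\in[0,1)$, we have
\[
 ux\le w(u)+q^2x/(1-x).
\]
This is clear for $u\le q^2$, and otherwise it is the inequality
$u(1-x)+q^2/(1-x)\ge2q\sqrt u$.
For $\varepsilon'>\varepsilon$, it follows that
$u_tX\preceq\varepsilon'w(u_t)I+\varepsilon'q^2X(\varepsilon'I-X)^{-1}$.
Moreover, $\sum'\tr[U_{\omega_t}X(\varepsilon'I-X)^{-1}]\le\tr X$.
Letting $\varepsilon'\to\varepsilon$ and using \eqref{eq:integral}, we find
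\begin{equation}\label{eq:room}
 {\sum}'u_t\tr(U_{\omega_t}X)
 \le\varepsilon\kappa^2\Bigl\{q^2f(\cS^*)+{\sum}'w(u_t)g_t\Bigr\}.
\end{equation}

We next bound $g_t$. Let $\bar\tau$ be the mean of $\tr U_i$ over
$i\in\cS^*\setminus\cS_{t-1}$. Then $d_{t-1}/m_{t-1}\le\bar\tau$ by
\eqref{eq:integral}.
Each $j\in\cS^*\cap\cS_{t-1}$ was selected while all these $i$ were available, so
$\tr U_j\ge\kappa^{-2}\bar\tau$, again by \eqref{eq:integral}.
Hence $s\bar\tau\le\kappa^2\tr X\le\kappa^4f(\cS^*)$, and
\[
 g_t\le g_t/\Gamma\le\delta_t+\kappa^4f(\cS^*)/s .
\]
If $t$ is the $j$th outer step, then $m_t=s-t+j\le s$ and $u_t=1-j/m_t\le1-j/s$.
Since $w$ is nondecreasing, $\sum'w(u_t)\le s\int_0^1w(u)\,du$.
By \eqref{eq:q} and $w\le1$, twice the right-hand side of \eqref{eq:room} is thus at
most $c_*\varepsilon\kappa^6f(\cS^*)+2\varepsilon\kappa^2\sum'\delta_t$.
Whenever $2\varepsilon\kappa^2\le1$, we conclude from \eqref{eq:telescope} that
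\[
 R^*(\kappa)\ge\frac{1-c_*\varepsilon\kappa^6}{\Gamma^{-1}+3\varepsilon^2\kappa^2}
 =1-c_*\varepsilon+O(\varepsilon^2),
\]
where we used $\Gamma=1-O(\varepsilon^3)$.

\emph{Step 2: a family of examples.}
For $a>0$ and $b\ge0$, let $\psi(a,b):=a+b-\Lambda(a,b)$. This is the smaller root
of the equation defining $\Lambda$, so $\psi=\ab ab/\Lambda$ and
\begin{equation}\label{eq:psi}
 \ab\,ab/(a+b)\le\psi(a,b)\le\ab\,b .
\end{equation}
Let $b_1,\dots,b_s\ge0$ satisfy $\sum_tb_t\le1$, and define
\begin{equation}\label{eq:recursion}
 a_t:=\frac1s\Bigl\{1-\sum_{j<t}\psi(a_j,b_j)\Bigr\},\qquad t=1,\dots,s .
\end{equation}
By \eqref{eq:psi}, $a_t\ge(1-\ab)/s>0$. We claim that
\begin{equation}\label{eq:family}
 R^*(\kappa)\le\sum_{t=1}^sa_t=1-\sum_{t=1}^s(1-t/s)\,\psi(a_t,b_t).
\end{equation}
The construction transfers the grid pattern of the classical tight examples
\cite{Nemhauser1978,Conforti1984} to the frequency domain.
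To avoid ties, add $\eta_t$ to the right-hand side of \eqref{eq:recursion}, where
$\eta_1>\dots>\eta_s>0$.
For each $t$, choose $x^{(t)}\ge0$ and $y^{(t)}>0$ with sum $\kappa-1$ and
$\varphi(x^{(t)})/\varphi(y^{(t)})=b_t/a_t$, and take an interval $K_t$ of length
$a_t/\varphi(y^{(t)})$.
Take one more interval $K_0$ of length $(1-\sum_tb_t)/\varphi(\kappa-1)$, and put
$x^{(0)}:=\kappa-1$. Split every interval into $s$ equal parts.

We use $2s$ sensors. For $t=1,\dots,s$, the profile $\nu_t$ equals $y^{(t)}$ on
$K_t$. For $j=1,\dots,s$, the profile $\nu_{s+j}$ equals $x^{(t)}$ on the $j$th part
of $K_t$ for each $t=0,\dots,s$. The profiles vanish elsewhere.
Place the intervals side by side and rescale them to fill $[0,\pi]$.
The following values of the function $F$ in Lemma~\ref{lem:realize} are stated up to
a common positive factor.

The set $\{s+1,\dots,2s\}$ has value $1$.
Suppose that sensors $1,\dots,t-1$ have been chosen.
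Then sensor $t$ gains $a_t$, and each sensor $j$ with $t<j\le s$ gains $a_j<a_t$.
By \eqref{eq:saturated} and the homogeneity of $\Lambda$, each of the last $s$
sensors gains $\{1-\sum_{j<t}\psi(a_j,b_j)\}/s=a_t-\eta_t$.
The greedy algorithm thus selects $1,\dots,s$ with strict preferences and obtains
$\sum_ta_t$.
It makes the same choices for every set function sufficiently close to $F$.
Applying Lemma~\ref{lem:realize} and then letting $\eta_1\to0$ proves
\eqref{eq:family}.

\emph{Step 3: two choices of $b_t$.}
First, let $z(u):=(\sqrt u/q-1)_+$ and $b_t:=\int_{1-t/s}^{1-(t-1)/s}z(u)\,du$.
By \eqref{eq:q}, $\sum_tb_t=1$. With $u=1-t/s$, we have $b_t\ge z(u)/s$ and
$a_t\ge(1-\ab)/s$. Hence \eqref{eq:psi} gives
\[
 u\,\psi(a_t,b_t)\ge\frac{\ab(1-\ab)}s\cdot\frac{u\,z(u)}{1+z(u)}
 =\frac{\ab(1-\ab)}s(u-q\sqrt u)_+ .
\]
Letting $s\to\infty$ in \eqref{eq:family} and using \eqref{eq:q}, we obtain
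\[
 R^*(\kappa)\le1-\ab(1-\ab)c_*/2=1-c_*\varepsilon+O(\varepsilon^2).
\]
Together with Step 1, this proves \eqref{eq:low}.

Second, let $0<\theta<\hat\theta$. Then $(1-\theta)\e^{-\theta}>\kappa^{-2}$, and in
particular $\theta<\ab$. Put
\[
 a_t:=\frac{(1-\theta/s)^{t-1}}s,\qquad
 b_t:=\frac{\theta(1-\theta)}{\ab-\theta}\,a_t .
\]
Substitution shows $\Lambda(a_t,b_t)=b_t+(1-\theta)a_t$.
Thus $\psi(a_t,b_t)=\theta a_t$, and \eqref{eq:recursion} holds.
As $s\to\infty$, we have $\sum_ta_t\to(1-\e^{-\theta})/\theta$ and
$\sum_tb_t\to(1-\theta)(1-\e^{-\theta})/(\ab-\theta)<1$.
So \eqref{eq:family} applies for large $s$, and letting $\theta\to\hat\theta$ gives
$R^*(\kappa)\le(1-\e^{-\hat\theta})/\hat\theta$.

\emph{Step 4: large $\kappa$.}
Consider the systems leading to \eqref{eq:example}.
Their $n$ sensors have a common gain, whose limit is less than $\varphi(\kappa-1)$.
Add $n$ independent states of unit variance, each measured by its own new sensor with
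a slightly larger gain. The system is still of class $\kappa$.
For $s=n$, the greedy algorithm selects exactly the new sensors, whereas the
original sensors form a feasible set. By \eqref{eq:example}, $R^*(\kappa)\le\Gamma$.
With Corollary~\ref{cor:main} and Step 3, this proves \eqref{eq:sandwich}.
Finally, $R(\kappa)\ge1-\e^{-\Gamma}\ge\Gamma-\Gamma^2/2$ and
$\Gamma=8/\sqrt\kappa+O(1/\kappa)$, which gives \eqref{eq:high}. \qed

\section{Evaluation of the guarantees}\label{sec:eval}
We now compare the new guarantee with earlier ones.
It requires the same two eigenvalues as Proposition~\ref{prop:kohara}, followed by a
one-dimensional maximization.
In Table~\ref{tab:values}, the third column is the most that
Proposition~\ref{prop:bian} can give with separate bounds on $\gamma$ and $\alpha$
in terms of $\kappa$, since both $\Gamma$ and $\ab$ are sharp.
No guarantee for the greedy algorithm that depends on $\kappa$ alone can exceed the
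last column.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccc}
$\kappa$ & Kohara \emph{et al.}\ \cite{Kohara2020}
 & $\ab^{-1}(1-\e^{-\ab\Gamma})$ & $R(\kappa)$ & upper bound \eqref{eq:sandwich}\\
\hline
1.1    & 0.841  & 0.918 & 0.942 & 0.955\\
1.5    & 0.557  & 0.767 & 0.807 & 0.839\\
2      & 0.417  & 0.702 & 0.734 & 0.765\\
4      & 0.223  & 0.640 & 0.650 & 0.673\\
10     & 0.095  & 0.597 & 0.598 & 0.639\\
$10^2$ & 0.010  & 0.415 & 0.415 & 0.536\\
$10^4$ & 0.0001 & 0.074 & 0.074 & 0.077
\end{tabular}
\caption{Three lower bounds and one upper bound on $R^*(\kappa)$ (rounded values).}
\label{tab:values}
\end{table}

The guarantee of \cite{Kohara2020} is already below one half at $\kappa=1.7$, while
ours stays above one half up to $\kappa=40$.
At the tabulated values with $\kappa\le10$, it is within $7\%$ of the true worst
case.
The bound $1-\e^{-1/\kappa}$ of Chamon \emph{et al.}\ \cite{Chamon2021} lies below
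that of \cite{Kohara2020} and hence below ours.
Bounds on $\gamma$ that use other information, such as those of
\cite{Harshaw2019,Jain2026}, can exceed $\Gamma$ for particular systems.
They can then be inserted into \eqref{eq:cor}.

We next compare with the limit of curvature-based analysis.

\begin{proposition}[\cite{Sviridenko2017}]
Fix $\alpha\in(0,1)$ and $\eta>0$. No algorithm using polynomially many function
evaluations attains the ratio $1-\alpha/\e+\eta$ under a cardinality constraint for
all nonnegative nondecreasing submodular functions of curvature at most $\alpha$.
\end{proposition}

For $\alpha=\ab$, this limit is $1-(2/\e)(\kappa-1)+O((\kappa-1)^2)$, and
$2/\e=0.7357\ldots>c_*$.
By \eqref{eq:low}, the plain greedy algorithm exceeds this limit on the MSE for all
$\kappa$ sufficiently close to $1$, although $f$ need not be submodular.
Table~\ref{tab:values} shows that it still does so at $\kappa=2$, where
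$1-\ab/\e\approx0.724$.
Such guarantees cannot be derived from the inequalities $\gamma\ge\Gamma$ and
$\alpha\le\ab$ alone.

\section{Conclusion}\label{sec:conclusion}
We have studied greedy sensor placement for the smoothing MSE in terms of the
condition number $\kappa$.
We have proved a sharp two-sided form of the curvature bound and computed the
worst-case submodularity ratio, and these improve the guarantee of
\cite{Kohara2020} for every $\kappa>1$.
The worst-case approximation ratio has been determined, with exact leading
constants, as $\kappa\to1$ and as $\kappa\to\infty$.
For intermediate $\kappa$ it is enclosed by \eqref{eq:sandwich}, but its exact value
remains open.

\end{document}
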